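# The Fine-Grained Complexity of Feature Selection for Greedy Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wrapper looks for the subset of $N$ features on which a greedy decision tree has the least hold-out error. We study how far this search can be shortened, for binary features and classes and for splits chosen by Information Gain, Gain Ratio or the Gini index. The lower bounds assume the randomized forms of the exponential time hypotheses ETH, Gap-ETH and SETH. For fully grown trees, SETH rules out time $(2-\varepsilon)^N$, even for telling whether the best error is close to $0$ or close to $1/2$. For a large fixed depth $d$, the search takes time $N^{\Theta(2^d)}$. This holds under ETH for the exact problem, and under Gap-ETH for every additive tolerance $\delta<1/2$. An optimal tree of the same depth takes only time $N^{O(d)}$, although its search space is larger. On the positive side, for every $c$ we give an exact algorithm running in time $2^{(1-\mu)N}$ when $2^d\le cN$, where $\mu=\mu(c)>0$. Under SETH, no single $\mu$ works for all $c$. All lower bounds hold for i.i.d. samples of polynomial size with independent features.

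**Keywords:** Feature Selection, Decision Trees, Wrappers, Complete Search, Fine-Grained Complexity

## 1. Introduction

Withholding features from a decision tree learner can make it more accurate. The wrapper model (Kohavi and John, 1997) turns this observation into an optimization problem. One builds the greedy tree $DT(S)$ on a subset $S$ of the $N$ features, in the manner of C4.5 (Quinlan, 1993) or CART (Breiman et al., 1984), and minimizes its hold-out error over $S$. A minimizer is a *best feature subset*. A subset within $\delta$ of the minimum is *$\delta$-acceptable*.

Ruggieri (2019) developed complete search procedures for this problem. His **DTdistinct** lists each distinct tree once, and his **DTaccept**$_\delta$ also prunes by error bounds. That work raises three questions. Can the structure of greedy induction be used to beat the $2^N$ bound by an exponential factor? Does a tolerance $\delta$ help? And is the problem easier than constructing an optimal tree, given that its search space is smaller? We answer these questions in the worst case, for binary data and the usual quality measures. The lower bounds rest on the randomized hypotheses of Section 3.3. Running times in this introduction omit factors polynomial in the input size.

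*Our first contribution* is a method for programming greedy induction (Theorem 6). We perturb the class probabilities of a simple distribution by a polynomially small amount. On a sample from the perturbed distribution, the greedy algorithm checks prescribed constraints on the feature subset it receives. It can learn the class almost perfectly if the constraints hold, and it does no better than a coin if they fail. Under SETH, it follows that fully grown trees admit no search in time $(2-\varepsilon)^N$, for any $\delta<1/2$ (Theorem 10). This applies to every algorithm, including those that inspect the data and the learner directly.

*Our second contribution* determines the dependence on the depth $d$, up to a constant factor in the exponent (Theorem 12). Enumerating the distinct trees takes time $N^{O(2^d)}$. We show that $N^{\Omega(2^d)}$ is necessary, under ETH for best subsets and under Gap-ETH for every $\delta<1/2$. Dynamic programming finds the best of *all* trees of depth $d$ in time $N^{O(d)}$. Restricting the search to greedy trees therefore makes the exponent exponentially larger. At depth $\lceil\log_2N\rceil$, the contrast is between $2^{\Omega(N)}$ and $N^{O(\log N)}$.

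*Our third contribution* locates the depth at which exact search becomes exhaustive. For $d\le\log_2N+O(1)$, we give an algorithm that is exponentially faster than $2^N$, although there can be $2^{N-o(N)}$ distinct trees (Theorem 13). Under SETH, the saving in the exponent must vanish as $d-\log_2N$ grows (Theorem 14).

The paper proceeds as follows. Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the construction, which Sections 5 and 6 apply to fully grown and to depth-bounded trees. Section 7 gives the faster search and its limit. We close with limitations and open problems.

## 2. Related Work

The closest work is Ruggieri (2019), whose problem and terminology we adopt. His enumeration relies on the fact that deleting an unused feature leaves a greedy tree unchanged, which Caruana and Freitag (1994) had used for caching. Sauvé and Tuleau-Malot (2014) give statistical guarantees for running CART on every subset. Kohavi and John (1997) show by examples that best subsets need not coincide with the relevant features.

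Cover and Van Campenhout (1977) prove that the Bayes errors of feature subsets can be ordered in any way compatible with inclusion. This concerns an ideal learner, and it does not bound the time of an algorithm that is given a dataset. Computational hardness is known for selecting variables in linear models (Amaldi and Kann, 1998; Foster et al., 2015) and for smallest consistent feature sets (Davies and Russell, 1994). It is also known for optimizing over all trees (Hyafil and Rivest, 1976; Koch et al., 2023), a problem attacked in practice by dynamic and integer programming (Nijssen and Fromont, 2007; Bertsimas and Dunn, 2017). None of these results concerns the trees produced by a fixed greedy learner. We know of no earlier fine-grained lower bound for that problem.

Several of our ingredients are borrowed. Parities and addressing functions are standard ways of misleading greedy trees (Blanc et al., 2021; Tan et al., 2024). A greedy node takes the first available item of a ranked list, as a customer does in assortment optimization, which Aouad et al. (2018) prove hard by a reduction from independent set. The conflict graph in Section 6 is that of Feige et al. (1996), and the random blocks of clauses follow Chalermsook et al. (2017). The branching in Section 7 adapts the width reduction of Schuler (2005), and Theorem 13 parallels the result of Dantsin and Wolpert (2006) for sparse MAX-SAT. The new step in the lower bounds is to make an impurity-driven learner carry out the verification, in such a way that no choice of features can bypass it.

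## 3. The Search Problem

### 3.1. On Greedy Induction

Features are binary, and the class takes values $\pm1$. An input consists of a set $F$ of $N$ features, a *building set*, a *search set*, and a depth bound $d\in\{1,2,\dots,\infty\}$. The two sets have $m$ cases in total. Trees with $d=\infty$ are *fully grown*.

A *cell* is a partial assignment to the features. Each node of a tree determines a cell. A feature is *eligible* at a cell $C$ if it takes both values on the building cases in $C$.

In $DT(S)$, a node is a leaf if it has depth $d$, if its building cases all have the same class, or if no feature of $S$ is eligible. Any other node $C$ is split on the eligible $a\in S$ of largest quality $f(a,C)$, with ties broken by a fixed order. A leaf predicts a majority class of its building cases. Note that every leaf contains a building case. We charge polynomial time for comparing two qualities.

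For an eligible feature $a$, let $w$ be the fraction of the building cases in $C$ that go to one branch. Let $\Delta$ be the absolute difference between the frequencies of class $+1$ in the two branches. The lower bounds use only the following property of $f$.

**Assumption 1** *For every eligible feature, $\;(w(1-w)\Delta)^2\le f(a,C)\le\Delta$.*

**Lemma 2** *The Gini gain, Information Gain (IG) and Gain Ratio (GR) satisfy Assumption 1.*

**Proof** The Gini gain equals $2w(1-w)\Delta^2$, which lies between the two bounds.

IG is the mutual information, in bits, between branch and class. Their joint distribution is at $\ell_1$ distance $4w(1-w)\Delta$ from the product of its marginals. Pinsker's inequality then gives the lower bound for IG.

The channel from branch to class is a mixture of a noiseless channel, with weight $\Delta$, and a channel that ignores its input. By convexity of mutual information, $IG\le\Delta\cdot SI$, where $SI\le1$ is the entropy of the branch. Hence $IG\le GR=IG/SI\le\Delta$. ■

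As in Ruggieri (2019), GR is used without the C4.5 filter on above-average gain.

### 3.2. Best Subsets, Acceptable Subsets and Gaps

Let $err(S)$ be the misclassification rate of $DT(S)$ on the search set, and let $err_{bst}=\min_{S\subseteq F}err(S)$.

**Definition 3** *A subset $S$ is $\delta$-acceptable if $err(S)\le err_{bst}+\delta$, and best if this holds with $\delta=0$. For $0<\varepsilon<1/4$, the $\varepsilon$-gap problem is to distinguish inputs with $err_{bst}\le\varepsilon$ from inputs with $err_{bst}\ge1/2-\varepsilon$.*

If $\delta+2\varepsilon<1/2$, evaluating a $\delta$-acceptable subset solves the $\varepsilon$-gap problem. Lower bounds for all gap problems therefore apply to every fixed $\delta<1/2$.

**Remark 4** *Up to polynomial factors, a best subset can be found in time $\min\{2^N,(N+1)^{2^d}\}$. The same error can be minimized over all trees of depth at most $d$ in time $(2N)^d$.*

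For the first bound, every greedy tree equals $DT(R)$, where $R$ is the set of its fewer than $2^d$ split features (Ruggieri, 2019, Lemma 6). For the second, try every root split and optimize the two subtrees independently.

### 3.3. Complexity Hypotheses

All hypotheses and lower bounds refer to randomized algorithms with bounded error.

- **ETH** (Impagliazzo and Paturi, 2001). For some $\beta_0>0$, satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $O(2^{\beta_0\ell})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $\beta_0,\gamma>0$, this remains true under the promise that either the formula is satisfiable or every assignment violates more than $\gamma\ell$ clauses.
- **SETH** (Impagliazzo and Paturi, 2001). For every $\mu>0$, there are $k$ and $c'\ge1$ such that satisfiability of $k$-CNF formulas with $n$ variables and at most $c'n$ clauses cannot be decided in time $O(2^{(1-\mu)n})$.

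These forms of ETH and SETH are equivalent to the usual ones by the sparsification lemma (Impagliazzo et al., 2001).

## 4. Programming Greedy Decision Trees

### 4.1. Tests

Let $V$ be a set of $n$ features, called *controls*. For a multilinear polynomial $Q$ in the variables $(x_a)_{a\in V}$, write $Q(Y)$ for its value at the indicator vector of $Y\subseteq V$. For $b\notin Y$, put $\partial_bQ(Y)=Q(Y\cup\{b\})-Q(Y)$.

**Definition 5** *A test of degree $k$ and weight $M$ is a pair $(Q,P)$ of multilinear integer polynomials. Each has degree at most $k$, and the absolute values of its coefficients sum to at most $M$. The coefficients of $Q$ are non-negative, and $P(Y)\ge0$ for all $Y\subseteq V$.*

*Let $Y\subseteq X\subseteq V$. A control $b\in X\setminus Y$ is enabled at $Y$ if $\partial_bQ(Y)>0$. The set $Y$ is closed in $X$ if no such control exists.*

- *$X$ passes the test if $P(Y)=0$ for some $Y$ closed in $X$.*
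- *$X$ passes the test in $q$ steps if every process that starts from $\emptyset$ and adds enabled controls one at a time reaches a closed set within $q$ additions, and $P$ vanishes on that set.*

Informally, $Q$ tells the tree which controls to inspect, and $P$ counts the faults it finds.

**Example 1** *Let $\Psi$ be a $k$-CNF formula on $V$, and identify an assignment with its set of true variables. Let $Q$ be the sum of the variables occurring in $\Psi$, and let $P(Y)$ count the clauses violated by $Y$. Each clause contributes a product of at most $k$ factors of the form $x_a$ or $1-x_a$. A set closed in $X$ agrees with $X$ on the variables of $\Psi$. Hence $X$ passes this test if and only if it satisfies $\Psi$. In that case it passes in $q$ steps, where $q$ is the number of variables of $\Psi$.*

For a family of tests, let $pass(X)$ be the fraction of them that $X$ passes. The next theorem is unconditional.

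**Theorem 6** *Fix $k\ge1$ and a quality measure satisfying Assumption 1. Suppose we are given $K=2^\kappa$ tests on $V$ of degree $k$ and weight $M$, a depth bound $d$, and a number $H\le K$. Assume that $H$ and $M$ are powers of two and that $M\ge\max\{n,K\}$. Put $W=M^{2k+2}$ and*

$$p=2,\quad D=d\quad\text{if } d<\infty;\qquad\qquad p=441\log_2W,\quad D=\kappa+p\quad\text{if } d=\infty.$$

*In time polynomial in $2^DW$, one can draw i.i.d. building and search sets with independent features $F=V\cup A$, where $|A|=\kappa+H+p$. With probability tending to $1$ as $M\to\infty$, they have both of the following properties.*

*(a) If $X\subseteq V$ passes every test in $q$ steps and $d\ge\kappa+q+3$, then $err(X\cup A)\le4/M$.*

*(b) For every $S\subseteq F$,*

$$\Big|err(S)-\frac12\Big|\le\frac12\max\Big\{pass(S\cap V),\frac DH\Big\}+\frac4M.$$

The rest of this section proves the theorem. We take $M$ large. In particular $p\le M$, so $N\le4M$.

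### 4.2. The Distribution

The set $A$ consists of *coins* $r=(r_1,\dots,r_\kappa)$, *decoys* $u_1,\dots,u_H$ and *locks* $z_1,\dots,z_p$. These features are uniform on $\{\pm1\}$, and we call them *fair*.

Put $\theta=M^{-2}$. A control $a$ takes the value $x_a=1$ with probability $1-\theta$, and the value $x_a=1-1/\theta$ otherwise. All features are independent and have mean zero. The numerical coding has no effect on the trees.

Index the tests as $(Q_\rho,P_\rho)$ with $\rho\in\{\pm1\}^\kappa$. Fix a map $\iota:\{\pm1\}^\kappa\to\{1,\dots,H\}$ that takes every value equally often, and let

$$\phi_0=z_1\cdots z_p\,u_{\iota(r)}.$$

Set $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j^2W^{-7}$, so that $\lambda_1=W^{-7}$ and $\lambda_5=W^{-217}$. Given the features, the class $y$ has mean

$$\phi=\Big(1-\frac1W\Big)\phi_0+\lambda_1\sum_ir_i+\lambda_2\,Q_r(x)+\lambda_3\,P_r(x)\sum_iu_i+\lambda_4\sum_iz_i.\tag{1}$$

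Since $|x_a|\le M^2$, each of the four expressions multiplied by a $\lambda_j$ is bounded by $W$ in absolute value. The last four terms of (1) therefore total at most $1/W$. So $|\phi|\le1$, and $y\ne\phi_0$ has conditional probability at most $1/W$ at every point. We call a case *noisy* if $y\ne\phi_0$, and *clean* otherwise.

Draw $m_0=2^DW^{440}$ building cases and as many search cases. All probabilities are dyadic, so this can be done in the stated time.

The idea is that accurate prediction requires splitting on all locks, which have the lowest priority. As long as $P$ is positive, the decoys outrank the locks and use up the depth or the data. A wrapper cannot simply discard the decoys, because each of them is needed on a $1/H$ share of the instances.

Call a cell *regular* if it fixes at most $D$ fair features and every control it fixes has value $1$.

**Lemma 7** *With probability tending to $1$, the following statements hold.*

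*(E1) At every regular cell, every unfixed feature is eligible, and its $w$ and $\Delta$ are within $\lambda_5$ of their population values.*

*(E2) At most $2m_0/W$ building cases are noisy. Every cell of probability at least $M^2/m_0$ contains more clean than noisy building cases.*

*(E3) For every $S$, $err(S)$ is within $1/M$ of the population error of $DT(S)$.*

**Proof** There are at most $3^{4M}$ cells and $2^{4M}$ subsets.

A branch of a regular cell has probability at least $2^{-D}(1-\theta)^n\theta\ge2^{1-D}/W$. By Chernoff's bound, it contains at least $W^{439}$ building cases, except with probability $e^{-W^{439}/4}$. A frequency computed from that many cases deviates by more than $\lambda_5/2$ with probability at most $2e^{-W^5/2}$, by Hoeffding's inequality. A union bound over cells and features gives (E1).

The first part of (E2) is Chernoff's bound. For the second, take a cell of probability $\pi\ge M^2/m_0$. Let $Z_i$ be $1$ if case $i$ is in the cell and noisy, $-1$ if it is in the cell and clean, and $0$ otherwise. Then $\mathbb E\,2^{Z_i}\le1-\pi/4$. Hence $\Pr(\sum_iZ_i\ge0)\le e^{-M^2/4}$, and a union bound applies.

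The trees do not depend on the search set. So (E3) fails with probability at most $2^{4M+1}e^{-2m_0/M^2}$. ■

From now on we assume (E1)–(E3). For a feature $a$ that is not fixed by a cell $C$, the conditional mean of $\phi$ given $C$ and the value of $a$ is an affine function of that value. Denote its slope by $\sigma(a)$.

The two values of a feature differ by at least $2$ and at most $M^2$. Consequently, the term of (1) with coefficient $\lambda_j$ contributes at most $W\lambda_j$ to any slope in absolute value. Also, the population value of $\Delta$ lies between $|\sigma(a)|$ and $W|\sigma(a)|$.

**Lemma 8** *Let $a$ and $b$ be unfixed at a regular cell $C$, and let $0\le j\le4$. If $|\sigma(a)|\ge\lambda_j/W$, then $f(a,C)>0$. If in addition $|\sigma(b)|\le3W\lambda_{j+1}$, then $f(a,C)>f(b,C)$.*

**Proof** By (E1), feature $a$ has $\Delta\ge\lambda_j/(2W)$ and $w(1-w)\ge\theta/4\ge2/W$. Assumption 1 gives

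$$f(a,C)\ge\lambda_j^2W^{-4}=W^3\lambda_{j+1}.$$

It also gives $f(b,C)\le3W^2\lambda_{j+1}+\lambda_5<W^3\lambda_{j+1}$. ■

### 4.3. The Tree Runs the Tests

Let $C$ be regular. Let $Y$ be its set of fixed controls, and let $U$ be the sum of the values of its fixed decoys. A bar denotes the average over the coin values $\rho$ compatible with $C$.

In a multilinear polynomial, conditioning on $C$ replaces the fixed controls by $1$ and the unfixed ones by their mean $0$. Hence, if some lock is unfixed, every unfixed control $b$ and every unfixed decoy $u$ satisfy

$$\sigma(b)=\lambda_2\,\overline{\partial_bQ}(Y)+\lambda_3\,U\,\overline{\partial_bP}(Y),\qquad\qquad\sigma(u)=\lambda_3\,\overline P(Y).\tag{2}$$

An unfixed lock has slope exactly $\lambda_4$, provided that another lock is unfixed or that no decoy is fixed. In each of these cases $\phi_0$ contributes nothing, because it retains an independent factor of mean zero.

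**Proof of Theorem 6(a)** Let $S=X\cup A$. Take an instance with coin value $\rho$ whose controls all equal $1$. Its path in $DT(S)$ begins with four stages.

1. *Coins.* Suppose that only coins have been fixed, but not all of them. An unfixed coin has slope at least $\lambda_1-3W\lambda_2\ge\lambda_1/W$. Every other feature has $|\sigma|\le3W\lambda_2$. By Lemma 8 with $j=1$, a coin is chosen.

2. *Controls.* Suppose that exactly the coins and a set $Y\subseteq X$ are fixed, and that $Y$ is not closed in $X$ for test $\rho$. By (2), enabled controls have slope at least $\lambda_2$, and all other unfixed features of $S$ have $|\sigma|\le W\lambda_3$. By Lemma 8 with $j=2$, an enabled control is chosen. After at most $q$ such splits, $Y$ is closed and $P_\rho(Y)=0$.

3. *Locks.* While some lock is unfixed, it has slope $\lambda_4$. By (2), all unfixed features of $S$ other than locks have slope $0$. By Lemma 8 with $j=4$, a lock is chosen.

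4. *The addressed decoy.* Once all locks are fixed, $u_{\iota(\rho)}$ has slope $\pm(1-1/W)$, and the other unfixed features of $S$ have slope $0$. By Lemma 8 with $j=0$, it is chosen.

The nodes split in these stages fix at most $\kappa+p\le D$ fair features, so they are regular. Each has a feature of positive quality, so it contains both classes. When $d$ is finite, the stages take at most $\kappa+q+3\le d$ splits. Thus no stopping condition interferes, and the instance ends in a leaf on which $\phi_0$ is constant.

Consider any leaf on which $\phi_0$ is constant but which predicts $-\phi_0$. It is non-empty, and at least half of its building cases are noisy. By (E2), there are at most $2m_0/W$ such leaves, and each has probability below $M^2/m_0$. Their total probability is at most $2M^2/W\le1/M$.

The probability that some control differs from $1$ is at most $n\theta\le1/M$. So the tree disagrees with $\phi_0$ with probability at most $2/M$. Noise adds at most $1/W$, and (E3) adds at most $1/M$. ■

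**Proof of Theorem 6(b)** Let $T=DT(S)$, viewed as a function with values $\pm1$, and let $X=S\cap V$. Call an instance *solved* if its path splits on all locks and on $u_{\iota(r)}$.

Partition the instances by their leaf and their coin value. On a part that is not solved, $T$ is constant and $\phi_0$ has mean zero. Therefore $|\mathbb E[\phi_0T]|\le\Pr(\text{solved})$. We claim that

$$\Pr(\text{solved})\le\max\{pass(X),D/H\}+2/M.\tag{3}$$

Since $\Pr(T\ne\phi_0)=(1-\mathbb E[\phi_0T])/2$, statement (b) follows from (3), the noise bound and (E3).

A solved instance has $u_{\iota(r)}\in S$. So (3) holds if $S$ contains fewer than $D$ decoys. Assume that it contains at least $D$.

Instances with a control different from $1$ have probability at most $1/M$. Take any other solved instance, and let $C$ be the first node on its path that is split on a lock.

*Case 1: $C$ fixes at least $D$ fair features.* This is impossible when $d$ is finite, since then $D=d$. When $d=\infty$, the leaf of the instance fixes at least $D+p$ fair features. There are at most $m_0$ leaves, so all such instances have total probability at most $m_02^{-D-p}=1/W$.

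*Case 2: $C$ fixes fewer than $D$ fair features.* Then $C$ is regular, and some decoy $u\in S$ is unfixed. No lock is fixed and $p\ge2$, so the chosen lock has slope $\lambda_4$. By Lemma 8 with $j=3$, every unfixed feature of $S$ has $|\sigma|<\lambda_3/W$.

An average of at most $K$ non-negative integers is either zero or at least $1/K$. Applying (2) to $u$ therefore gives $P_\rho(Y)=0$ for every $\rho$ compatible with $C$. Next, let $b\in X\setminus Y$. If $\partial_bQ_\rho(Y)>0$ for some compatible $\rho$, then (2) gives

$$|\sigma(b)|\ge\lambda_2/K-W\lambda_3\ge\lambda_3/W,$$

which is impossible. So $Y$ is closed in $X$ for every compatible test. In particular, $X$ passes the test indexed by the coins of the instance. The coins are uniform, so the instances in this case have probability at most $pass(X)$.

Adding the three contributions proves (3). ■

**Remark 9** *The proof is unchanged if eligibility also requires positive quality, or if nodes with fewer than a constant number of cases are left unsplit. For finite $d$, the error may also be measured on the building set. In that case (E3) follows from a union bound over the at most $(N+2)^{2^{d+1}}$ labelled trees of depth at most $d$.*

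## 5. Complete Search for Fully Grown Trees

Without a depth bound, a single path can check an entire formula.

**Theorem 10** *Let $d=\infty$, let $f$ satisfy Assumption 1, and fix $0<\varepsilon<1/4$. The $\varepsilon$-gap problem is NP-hard under randomized reductions. Under SETH, it cannot be solved in time $2^{(1-\mu)N}m^{O(1)}$ for any $\mu>0$. The same holds for finding a $\delta$-acceptable subset, for every fixed $\delta<1/2$.*

**Proof** Let $\Psi$ be a $k$-CNF formula on $n$ variables, without repeated clauses. Let $K=H$ be the power of two in $[\sqrt n,2\sqrt n)$. Apply Theorem 6 to $K$ copies of the test of Example 1, with $M=n^{O(k)}$.

For fixed $k$, both $p$ and $D$ are $O(\log n)$. Hence the reduction takes polynomial time, $N=n+O(\sqrt n)$, and $D/H=o(1)$.

If $\Psi$ is satisfiable, part (a) gives $err_{bst}=o(1)$. Otherwise $pass(X)=0$ for all $X$, and part (b) gives $err_{bst}\ge1/2-o(1)$. Taking $k=3$ proves NP-hardness. An algorithm with the stated running time would decide $k$-SAT in time $2^{(1-\mu)n+o(n)}$ for every $k$, contrary to SETH. ■

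There are at most $2^N$ distinct trees. So SETH also excludes any algorithm whose running time, up to polynomial factors, is the number of distinct trees raised to a fixed power below $1$.

The construction also gives an unconditional, worst-case counterpart of the instability that Ruggieri (2019) observed in experiments.

**Corollary 11** *Let $d=\infty$, and let $f$ satisfy Assumption 1. For every $X^*\subseteq V$ there is a distribution on $N=n+O(\sqrt n)$ independent features for which, with probability $1-o(1)$ over samples of a suitable polynomial size:*

- *$err(X^*\cup A)=o(1)$;*
- *$err(S)=1/2\pm o(1)$ for every $S$ with $S\cap V\ne X^*$.*

*These distributions share the law of the features, and their class probabilities differ by $o(1)$ at every point.*

**Proof** Proceed as in Theorem 10, with $Q=\sum_ax_a$ and the linear polynomial $P(Y)=|Y\triangle X^*|$. Use the same $M\ge2n$ for all $X^*$. Only the $\lambda_3$ term of (1) depends on $X^*$. ■

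Thus, relabelling a vanishing fraction of the cases can dictate which controls every acceptable subset contains. If $X^*$ is neither empty nor all of $V$, then both the full set $F$ and the set $A$ of features that determine $\phi_0$ give error close to $1/2$.

## 6. Complete Search for Depth-Bounded Trees

A shallow path inspects few controls. However, all paths share the same feature subset, and a single node reacts to the presence of *any* enabled control. A constant number of nodes can therefore check one choice against all the others.

**Theorem 12** *Let $f$ satisfy Assumption 1, and fix $0<\varepsilon<1/4$. Under Gap-ETH, there is $\beta>0$ such that the $\varepsilon$-gap problem cannot be solved:*

*(a) in time $O(N^{\beta2^d})$, for any sufficiently large fixed $d$;*

*(b) in time $O(2^{\beta N})$, for $d=\lceil\log_2N\rceil$.*

*Under ETH, the same bounds hold for finding a best feature subset. All these statements hold for inputs with $m\le N^{c_0}$, where $c_0$ is an absolute constant.*

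**Proof** Let $\Psi$ be a 3-CNF formula with $\ell$ clauses, and let $K=2^\kappa\le\ell$. Put $c_1=4/(\gamma\varepsilon)$ and $s=\lceil c_1\ell/K\rceil$. Form $K$ *blocks*, each of $s$ clauses drawn independently and uniformly.

Suppose that every assignment violates more than $\gamma\ell$ clauses. A fixed assignment satisfies a fixed family of $\lceil\varepsilon K\rceil$ blocks with probability at most $e^{-\gamma\varepsilon Ks}\le e^{-4\ell}$. There are at most $2^{3\ell}$ assignments and $2^\ell$ families. So, with probability $1-o(1)$, no assignment satisfies $\varepsilon K$ or more blocks.

*The tests.* Let $V_i$ contain one control for each assignment to the variables of block $i$ that satisfies the block. These sets are disjoint, and $|V_i|\le8^s$. Pad their union with unused controls to obtain a set $V$ of size $n=K8^s$.

Two controls *conflict* if they give some variable different values. Let $E_i$ be the set of conflicting pairs $(a,b)$ with $a\in V_i$ and $b\notin V_i$. Test $i$ is

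$$Q_i=\sum_{a\in V_i}x_a+\sum_{(a,b)\in E_i}x_ax_b,\qquad\qquad P_i=\Big(1-\sum_{a\in V_i}x_a\Big)^2+\sum_{(a,b)\in E_i}x_ax_b,$$

where each $x_a^2$ is replaced by $x_a$.

If $\Psi$ is satisfiable, let $X$ consist of the restrictions of one satisfying assignment to the $K$ blocks. In test $i$, the only control enabled at $\emptyset$ is the member of $X\cap V_i$. Adding it gives a closed set on which $P_i$ vanishes. So $X$ passes every test in one step.

Conversely, let an arbitrary $X$ pass test $i$, with closed set $Y$. Since $P_i(Y)=0$, the set $Y\cap V_i$ is a singleton $\{a_i\}$. A control of $X\setminus V_i$ that conflicts with $a_i$ would belong to $Y$ by closedness, and would make $P_i(Y)$ positive. So there is none. The controls $a_i$ of all passed tests are therefore pairwise consistent, and one assignment satisfies all their blocks. In the negative case, it follows that $pass(X)<\varepsilon$ for every $X$.

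*The dataset.* Apply Theorem 6 with $k=2$, $H=K$, a finite depth $d\ge\kappa+4$, and $M$ the least power of two above $4N^2$. Here

$$N=K8^s+K+\kappa+2\ge16K.$$

If $d/K\le\varepsilon$ and $\ell$ is large, the two cases give $err_{bst}\le\varepsilon$ and $err_{bst}\ge1/2-\varepsilon$, respectively. If $2^d\le2N$, then $m$ and the time of the reduction are at most $N^{c_0}$ for an absolute constant $c_0$.

For (a), take $K=2^{d-4}$ and $\beta=\beta_0/(48c_1)$. Let $d$ be large enough that $d/K\le\varepsilon$ and $\beta2^d\ge c_0$. Then $N=O(8^{c_1\ell/K})$, so $N^{\beta2^d}=O(2^{\beta_0\ell})$. The reduction followed by the assumed algorithm contradicts Gap-ETH.

For (b), take $K\in(\ell/2,\ell]$ and $d=\lceil\log_2N\rceil\ge\kappa+4$. Then $s=O(1)$, $N=\Theta(\ell)$ and $d/K=o(1)$. Decreasing $\beta$ if necessary gives the same contradiction.

Under ETH, take $c_1=4$ and use deterministic blocks of at most $s$ clauses that cover $\Psi$. If $\Psi$ is unsatisfiable, then $pass(X)\le1-1/K$ for all $X$. Provided $d/K\le1/2$, Theorem 6(b) gives

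$$err_{bst}\ge\frac1{2K}-\frac4M>\frac4M,\tag{4}$$

because $M>16K$. If $\Psi$ is satisfiable, then $err_{bst}\le4/M$. So a best subset decides satisfiability, and the time calculations are unchanged. ■

Together with Remark 4, this shows that the optimal exponent of $N$ is $\Theta(2^d)$, against $O(d)$ for optimal trees. The subtrees of an optimal tree can be chosen independently. Those of a greedy tree are tied together by the common feature subset.

## 7. A Non-Exhaustive Complete Search

We now consider depths with $2^d\le cN$ for a constant $c$. Enumerating the distinct trees can still be essentially exhaustive in this range.

**Example 2** *Let $n=K$ be a power of two, and use the test $(x_a,0)$ for each $a\in V$. Take $H=1$ and $d=\kappa+4$, so that $2^d\le16N$. Every $X\subseteq V$ passes all tests in one step. By the proof of Theorem 6(a), the controls used by $DT(X\cup A)$ are exactly those of $X$. Hence there are at least $2^n=2^{N-O(\log N)}$ distinct trees.*

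An exponential saving is nevertheless possible.

**Theorem 13** *For every $c\ge1$, there are $\mu>0$ and a deterministic algorithm that finds a best feature subset in time $2^{(1-\mu)N}m^{O(1)}$ and polynomial space whenever $2^d\le cN$. This holds for every quality measure.*

Here a *node* means any sequence of splits and outcomes starting at the root. Its *list* consists of the eligible features in order of preference. The list is empty if the node has depth $d$ or its cases all have one class. If $DT(S)$ reaches the node, it splits on the first listed feature in $S$, and it stops if there is none.

A *state* is a pair $(R,O)$ of disjoint sets of required and omitted features. It represents the subsets $S$ with $R\subseteq S$ and $S\cap O=\emptyset$. The remaining features are *free*.

The search first fixes the top of the tree. Algorithm 1 then gives each lower node that may be reached a *short list* of at most $t$ features, where $t$ is a constant chosen in the proof. Records made by the algorithm are local to the current branch of the recursion. We write $\mathit{next}(\mathcal P,C,L)$ for the set obtained from $\mathcal P$ by replacing $C$ with the two children of $C$ under each feature of $L$.

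---
**Algorithm 1** **DTshallow**$(R,O,\mathcal P)$, where $\mathcal P$ is the set of pending nodes.

1. **if** $\mathcal P=\emptyset$ **then** solve the recorded subproblem and **return** its best subset
2. choose $C\in\mathcal P$
3. $L\leftarrow$ the list of $C$ without the features in $O$, cut after its first member of $R$, if any
4. **if** $L$ has fewer than $t$ free features **then** record $L$ for $C$ and **return** **DTshallow**$(R,O,\mathit{next}(\mathcal P,C,L))$
5. $L\leftarrow$ the first $t$ entries of $L$, which are all free
6. $S_1\leftarrow$ **DTshallow**$(R,O\cup L,\mathcal P)$
7. record $L$ for $C$, together with the constraint $S\cap L\ne\emptyset$
8. $S_2\leftarrow$ **DTshallow**$(R,O,\mathit{next}(\mathcal P,C,L))$
9. **return** the better of $S_1$ and $S_2$, where an infeasible branch has infinite error
---

**Proof of Theorem 13** We may assume $N\ge20$, and we omit polynomial factors. Put $h=\lceil\log_2(20c)\rceil$ and $d_1=\max\{0,d-h\}$, so that $2^{d_1}\le N/20$.

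*Fixing the top.* Process the nodes of depth less than $d_1$ from the root down. At each node, branch on which listed feature, if any, is the first one in $S$. Consider only options consistent with the current state. Require the chosen feature and omit those before it, or omit the whole list if none is chosen.

The resulting states partition the $2^N$ subsets. If $g$ denotes the number of free features of a state, then $\sum2^g=2^N$. Each state represents its own set $R$, so distinct states have distinct sets $R$. Since $|R|\le N/20$, there are at most $\sum_{i\le N/20}\binom Ni\le2^{0.29N}$ states. Those with $g<N/2$ can all be searched exhaustively in total time $2^{0.79N}$.

For a state with $g\ge N/2$, call Algorithm 1 with the nodes of depth $d_1$ pending. Along any branch of the recursion, the number of nodes that receive a short list is at most

$$\frac N{20}\sum_{i=0}^h(2t)^i\le J:=N(2t)^h.$$

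Lines 6–8 split the current family of subsets in two, so the subproblems reached at line 1 partition the state.

*Solving a subproblem.* For every subset $S$ of a subproblem, the first member of $S$ in the list of a recorded node is its first member in the short list. If the short list has no member in $S$, neither has the full list. Whether a recorded node is a leaf of $DT(S)$ thus depends only on its own short list and those of its recorded ancestors.

Give each recorded node a term. The term is infinite if the node's constraint is violated. Otherwise it is the number of search errors at the node if the node is a leaf of $DT(S)$, and zero if it is not. The objective is a constant plus at most $J$ terms, each depending on at most $(h+1)t$ free features.

Join two free features if they occur in a common term. Suppose that $g'\ge N/4$ features are free. The average degree of this graph is then at most $4(2t)^h(h+1)^2t^2$. By Turán's bound, repeatedly choosing a vertex of minimum degree yields an independent set of size at least $\nu N$, where

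$$\nu=\frac1{20\,(2t)^h(h+1)^2t^2}.$$

Enumerate the memberships of the other free features. For each choice, every term depends on at most one member of the independent set, so these members can be optimized separately. This takes time $2^{g'-\nu N}$. If $g'<N/4$, use exhaustive search, in time $2^{g'}$.

*Total time.* A subproblem reached through $b$ calls at line 6 has $g'=g-bt$. If $g'<N/4$, then $bt>N/4$, so $2^{g'}\le2^{g-N/8-bt/2}$. In both cases, the subproblem costs at most $2^{g-\nu N-bt/2}$.

A branch makes at most $J$ calls at line 8, so there are at most $\binom{J+b}b$ subproblems with a given $b$. For $t\ge2$, the state therefore costs at most

$$2^{g-\nu N}\sum_{b\ge0}\binom{J+b}b2^{-bt/2}=2^{g-\nu N}\big(1-2^{-t/2}\big)^{-(J+1)}\le2^{\,g-\nu N+4J2^{-t/2}}.$$

The last step uses $1-x\ge4^{-x}$ for $0\le x\le1/2$.

For fixed $h$, both $J/N$ and $1/\nu$ are polynomials in $t$. We can thus choose a constant $t$ with $4J2^{-t/2}\le\nu N/2$. Summing over all states gives $2^{(1-\nu/2)N}+2^{0.79N}$, so any positive $\mu<\nu/2$ works. Running both recursions depth-first takes polynomial space. ■

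The restriction on the depth cannot be relaxed.

**Theorem 14** *Let $f$ satisfy Assumption 1. Under SETH, for every $\mu>0$ there is $c$ such that best feature subsets cannot be found in time $2^{(1-\mu)N}m^{O(1)}$ on inputs with $2^d\le cN$.*

**Proof** Take $k$ and $c'$ from SETH for $\mu/2$. Let $\Psi$ be a $k$-CNF formula with $n$ variables and at most $c'n$ clauses. Use the test of Example 1 for each clause separately. Add tests $(0,0)$ until the number $K$ of tests is the power of two in $[c'n,2c'n)$.

Apply Theorem 6 with $H\in[\sqrt n,2\sqrt n)$, $M=32K$ and $d=\kappa+k+3$. The reduction takes polynomial time, $N=n+O(\sqrt n)$, and $2^d\le2^{k+4}c'N$.

A satisfying assignment passes every test in $k$ steps, which gives $err_{bst}\le4/M$. If there is none, every $X$ fails some test. Since $D/H=o(1)$, inequality (4) then holds. The assumed algorithm, with $c=2^{k+4}c'$, would therefore decide satisfiability in time $2^{(1-\mu)n+o(n)}$, contrary to SETH. ■

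## 8. Conclusions

Under the hypotheses of Section 3.3, the three questions of the introduction have the following answers for binary data. Exact search can beat $2^N$ by an exponential factor when $2^d=O(N)$, and no fixed saving survives as $2^d/N$ grows. A tolerance $\delta<1/2$ does not lower the base of the exponential for fully grown trees, nor the order $2^d$ of the exponent for trees of fixed depth. Finally, at bounded depth, selecting features for a greedy tree is much harder than constructing an optimal tree.

These are worst-case statements. The hard samples have polynomial size, but the degree is large, so they do not conflict with the benchmark running times reported by Ruggieri (2019). We have not treated post-pruning or ensembles. It remains open whether the gap version of Theorem 12 follows from ETH alone, and what the best constant in its exponent is.
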